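# Near-Optimal Sample Compression for Voting Classifiers over VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We compress weighted votes over an arbitrary base class of VC dimension $d$ using two ideas. First, $\widetilde O(d^2/\gamma)$ unlabeled sample points name a finite pool of voters that simulates the given vote to accuracy $\gamma$ on the whole sample. Second, a bisection on relative entropy locates a suitable vote over this pool, at a cost nearly linear in the fat-shattering dimension. Earlier schemes multiply that dimension by a dual dimension, which can be exponential in $d$. For small margins, chaining gives size $O(d/\gamma^2)$, which is optimal up to a universal constant over an exponentially wide range. The linear compression conjecture for binary classes is not settled here.

## 1. Introduction

A sample compression scheme describes a predictor that fits a whole sample by a few of its points and a few bits (Littlestone and Warmuth, 1986). Such schemes yield very tight risk bounds (Langford, 2005). Leboeuf, LeBlanc and Marchand (2021) sharpened the VC and margin bounds by inverting the hypergeometric tail, and found that a compression scheme of size equal to the VC dimension would still do better. This leads to the question of whether the dimension that controls generalization also controls compression.

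For binary classes of VC dimension $d$, Floyd and Warmuth (1995) conjectured that size $O(d)$ suffices. Moran and Yehudayoff (2016) obtained $2^{O(d)}$, and Cai et al. (2026) recently obtained $O(d^2\log^2 d)$. Hanneke and Shaeiri (2026b) report improvements to $O(d^2)$ by Y. Huang, by W. Huang and Lu, and by Li.

These results do not cover the large-margin weighted votes produced by boosting, because the convex hull of a VC class can have infinite pseudo-dimension. Its complexity is measured by the fat-shattering dimension, which is $O(d/\gamma^2)$ at margin $\gamma$. The best general scheme we know of in this setting is that of Hanneke, Kontorovich and Sadigurschi (2019). Up to logarithms, its size is the product of the fat-shattering dimension and its dual, and the dual can be exponential in $d$. Zhang, Yang and Wang (2026) avoid the dual dimension for the average squared loss, which does not control every sample point.

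We remove the dual factor for the convex hull of every VC class, at the price of an additive term $\widetilde O(d^2/\gamma)$. To our knowledge, this is the first bound for voting classifiers that is polynomial in $d$. We then remove all logarithms in the worst case. For large $d$ and $2^{-d/5}\le\gamma\le 1/(2d\ln^2 4d)$, the worst-case compression size is $\Theta(d/\gamma^2)$, the order of the worst-case fat-shattering dimension. In this sense, the linear conjecture holds for voting classifiers with small margins. At constant margin our bound is nearly quadratic in $d$, so it does not improve the binary case.

The construction of the pool follows the maximal-lottery and entropy argument of Cai et al. (2026). We extend it from one target concept to a coupling with an arbitrary mixture. The bisection is related in spirit to the doubly logarithmic bounds of Moran, Shpilka, Wigderson and Yehudayoff (2015), and to the teaching bound of Hanneke and Shaeiri (2026a, Theorem 58). We also use Maurey's sampling argument as in Schapire et al. (1998), exponential weights (Littlestone and Warmuth, 1994), and chaining (Dudley, 1978).

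Section 2 fixes the notation. Section 3 proves the main bound and examines its tightness. Section 4 gives the bound without logarithms, a multi-class risk bound and lower bounds. Section 5 compares the results with earlier schemes.

## 2. Definitions and Notation

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class of VC dimension at most $d$, where $d\ge1$. Let $\mathcal F$ be the set of finite convex combinations of its members. Thus each $f\in\mathcal F$ has the form $f(x)=\mathbb E\,h(x)$ for a finitely supported random $h\in\mathcal H$. We write $h_T$ for the restriction of $h$ to $T$, and $a\triangle b=\{x:a(x)\neq b(x)\}$. The letters $C,c$ denote positive universal constants, and $\operatorname{Ent}$ is Shannon entropy in nats.

The *fat-shattering dimension* $\operatorname{fat}(\eta)$ of $\mathcal F$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and levels $r_1,\dots,r_n$ with the following property. For each $s\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $s_i(f(x_i)-r_i)\ge\eta$ for all $i$.

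**Definition 1 (Compression size).** A $\gamma$-scheme maps each finite $S\subseteq\mathcal X$ and each $f\in\mathcal F$ to a subset $T\subseteq S$ and a bit string. From these alone, a decoder produces a function $\hat f$ with $|\hat f-f|\le\gamma$ on $S$. The size of the scheme is the largest value of $|T|$ plus the number of bits. We write $k(\gamma)$ for the least size of a $\gamma$-scheme.

The retained points carry no labels, so all label information is counted in the bits. We fix a linear order on $\mathcal X$, so that the bits can refer to points of $T$. We always assume $S\ne\varnothing$.

**Definition 2 (Pool).** Fix a well-order $\prec$ on $\mathcal H$. For finite $T\subseteq\mathcal X$, the pool $R(T)$ contains the first concept realizing each labeling of $T$ that $\mathcal H$ realizes.

The decoder can determine $R(T)$ from $T$, and $T\subseteq T'$ implies $R(T)\subseteq R(T')$. We use four standard facts.

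**(F1)** By the Sauer–Shelah lemma, $|R(T)|\le\min\{(1+|T|)^d,\ (e(1+|T|/d))^d\}$.

**(F2)** For every distribution $p$ on a finite set $S$ and every $\epsilon\in(0,1)$, some $U\subseteq S$ of size at most $C(d/\epsilon)\ln(2/\epsilon)$ meets every set $a\triangle b$, with $a,b\in\mathcal H$, that has $p$-measure at least $\epsilon$ (Haussler and Welzl, 1987; Blumer et al., 1989).

**(F3)** We have $\operatorname{fat}(\eta)\le Cd/\eta^2$. Indeed, $\mathcal F$ and $\mathcal H$ have the same Rademacher averages, which are at most $C\sqrt{d/n}$ on $n$ points (Lugosi, 2002).

**(F4)** For $\eta\in(0,1)$, the $\ell_\infty$ covering numbers of $\mathcal F$ on $n$ points satisfy
$$\ln\mathcal N(\eta,n)\le C(1+\operatorname{fat}(\eta/4))\ln^2(2n/\eta).$$
Let $p$ be a distribution on a finite set $S$, let $y:S\to\mathbb R$, and let $\theta,\Delta>0$. With probability at least $1-2\mathcal N(\eta/2,2n)e^{-\Delta^2n/8}$, independent points $x_1,\dots,x_n\sim p$ satisfy
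$$p\big(|g-y|>\theta+\eta\big)\le\frac1n\sum_{i=1}^n\mathbf 1\big[|g(x_i)-y(x_i)|>\theta\big]+\Delta\qquad\text{for all }g\in\mathcal F.\tag{1}$$
These statements follow from Theorems 12.8 and 10.1 of Anthony and Bartlett (1999). The latter is applied to the margins $\theta+\eta-|g-y|$.

## 3. The Compression Bound for Convex Hulls

We first state the bound, then construct the pool and carry out the bisection. We then discuss the two terms of the bound.

### 3.1 The Main Bound

**Theorem 3.** For every $\gamma\in(0,1/2)$, with $L=\ln(4d/\gamma)$,
$$k(\gamma)\le C\left(L^6\operatorname{fat}\!\left(\frac{c\gamma}{L}\right)+\frac{d^2L^2}{\gamma}\right).$$

The second term pays for the following lemma.

**Lemma 4 (Simulating a vote).** Let $S$ be finite, let $h\in\mathcal H$ be random and finitely supported, and let $\epsilon\in(0,1)$. There is a set $T\subseteq S$ with $|T|\le C(d^2/\epsilon)\ln^2(2d/\epsilon)$, and a random $g\in R(T)$ coupled with $h$, such that
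$$\mathbb P\big(g(x)\ne h(x)\big)\le\epsilon\qquad\text{for every }x\in S.$$

Since $R(T)\subseteq R(S)$ for all $T\subseteq S$, we may replace $\mathcal H$ by the finite class $R(S)$ while proving this lemma. The proof iterates the following step.

**Lemma 5.** Let $T\subseteq S$, let $g\in\mathcal H$ be random, and let $\delta\in(0,1)$. There are a set $U\subseteq S$ and a random $g'\in\mathcal H$ such that $g'_T=g_T$, $\mathbb P(g'(x)\ne g(x))\le\delta$ for all $x\in S$, and one of the following holds:

(a) $|U|\le C(d/\delta)\ln(2/\delta)$ and $\mathbb P(g'\in R(T\cup U))\ge1/4$.

(b) $|U|\le5/\delta$ and $\operatorname{Ent}(g'_{T\cup U})\ge\operatorname{Ent}(g_T)+1/16$.

*Proof.* Let $\mathcal K$ be the polytope of Markov kernels $K$ on $\mathcal H$ such that $K(a,b)=0$ unless $a_T=b_T$. Put
$$e_K(x)=\mathbb E\,K\big(g,\{b:b(x)\ne g(x)\}\big).$$
Let $\mathcal K_\delta$ consist of the kernels in $\mathcal K$ with $e_K\le\delta$ on $S$. It contains the identity kernel. Define
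$$r^K_a(b)=K(a,\{b':b'\prec b\})+\tfrac12K(a,b),\qquad M(K',K)=\mathbb E\sum_bK'(g,b)\,r^K_g(b).$$
The function $M$ is bilinear, takes values in $[0,1]$, and satisfies $M(K',K)+M(K,K')=1$. By the minimax theorem, some $K\in\mathcal K_\delta$ satisfies
$$M(K',K)\ge\tfrac12=M(K,K)\qquad\text{for all }K'\in\mathcal K_\delta.$$
Fix this kernel, write $r_a=r_a^K$, and draw $g'$ from $K(g,\cdot)$.

Linear programming duality gives weights $\lambda_x\ge0$, for $x\in S$, such that $K$ minimizes $M(K',K)+\sum_x\lambda_xe_{K'}(x)$ over all $K'\in\mathcal K$. Moreover, $e_K(x)=\delta$ whenever $\lambda_x>0$. Comparison with the identity kernel gives $\frac12+\delta\sum_x\lambda_x\le1$. Hence there is a distribution $p$ on $S$ with $p(x)\ge2\delta\lambda_x$ for all $x$.

The minimization separates over the rows of the kernel. Therefore, if $\mathbb P(g=a)>0$, $K(a,b)>0$ and $b'_T=a_T$, then
$$r_a(b)+\lambda(a\triangle b)\le r_a(b')+\lambda(a\triangle b').$$
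The triangle inequality now gives
$$p(b\triangle b')\ge2\delta\big(r_a(b)-r_a(b')\big).\tag{2}$$

Call $a$ *concentrated* if $K(a,b)\ge1/2$ for some $b$. Suppose first that $g$ is concentrated with probability at least $1/2$. For such $a$ and $b$, inequality (2) gives $p(b\triangle b')\ge\delta/2$ whenever $b'\prec b$ and $b'_T=b_T$. Take $U$ from (F2) with $\epsilon=\delta/2$. It separates $b$ from every such $b'$, so $b\in R(T\cup U)$. This proves (a).

Otherwise, $g$ is not concentrated with probability greater than $1/2$. Fix a non-concentrated value $a$ of $g$. Represent the atoms of $K(a,\cdot)$, in order, by consecutive intervals in $[0,1]$. Their lengths are less than $1/2$, and their midpoints are the numbers $r_a(b)$. The intervals whose midpoints lie within $1/8$ of a given point have total length at most $3/4$.

By (2), two independent draws $b,b'\sim K(a,\cdot)$ therefore satisfy $p(b\triangle b')\ge\delta/4$ with probability at least $1/4$. Let $U$ consist of $\lceil4/\delta\rceil$ independent draws from $p$. It separates each such pair with probability at least $1/2$, so $\mathbb P(b_U\ne b'_U)\ge1/8$.

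A random variable with collision probability $q$ has entropy at least $-\ln q\ge1-q$. Averaging over $a$ and $U$ shows that $\operatorname{Ent}(g'_U\mid g)\ge1/16$ for some fixed $U$. For this set,
$$\operatorname{Ent}(g'_{T\cup U})=\operatorname{Ent}(g_T)+\operatorname{Ent}(g'_U\mid g_T)\ge\operatorname{Ent}(g_T)+\tfrac1{16},$$
which proves (b). ∎

*Proof of Lemma 4.* We first obtain the conclusion with $g\in R(T)$ holding only with probability at least $1/4$. Choose an integer $t\le Cd\ln(2d/\epsilon)$ such that
$$t/16>d\ln(1+5t^2/\epsilon),$$
and put $\delta=\epsilon/t$. Start from $T=\varnothing$ and $g=h$. Apply Lemma 5 repeatedly, replacing $(T,g)$ by $(T\cup U,g')$, until (a) occurs.

If the first $t$ steps were all of type (b), we would have $|T|\le5t^2/\epsilon$ and $\operatorname{Ent}(g_T)\ge t/16$, contradicting (F1). So the process stops within $t$ steps. At that time, $\mathbb P(g(x)\ne h(x))\le t\delta=\epsilon$ on $S$, and
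$$|T|\le5t^2/\epsilon+C(d/\delta)\ln(2/\delta)\le C(d^2/\epsilon)\ln^2(2d/\epsilon).$$

Now proceed in stages $i=0,1,\dots$, with $\epsilon_i=(\epsilon/8)(7/6)^i$. At stage $i$, apply the preceding construction with accuracy $\epsilon_i$ to the law of $h$ conditioned on reaching this stage. Call the resulting set $T_i$. Keep the resulting concept if it belongs to $R(T_i)$, and otherwise go to the next stage. Once $\epsilon_i\ge1$, stop and keep the first concept of $\mathcal H$.

Stage $i$ is reached with probability at most $(3/4)^i$. The total probability of disagreement at any $x\in S$ is thus at most $\sum_i(3/4)^i\epsilon_i\le\epsilon$. The retained concept always lies in $R(\bigcup_iT_i)$. The bounds on $|T_i|$ decrease geometrically, so their sum has the required order. ∎

*Proof of Theorem 3.* Fix $S$ and $f=\mathbb E h$.

**Reduction to a finite family.** Apply Lemma 4 with $\epsilon=\gamma/8$, obtaining a set $T_0$ and a random $g\in R(T_0)$. Let $y(x)$ be a multiple of $\gamma/4$ nearest to $f(x)$. Then $|\mathbb Eg-y|\le\gamma/4$ on $S$.

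Put $s=\lceil100/\gamma^2\rceil$ and $\Omega=R(T_0)^s$. For $\omega\in\Omega$, let $g_\omega\in\mathcal F$ be the average of its $s$ entries. Let $\nu_0$ be the law of $s$ independent copies of $g$. Hoeffding's inequality gives
$$\nu_0\big(|g_\omega(x)-y(x)|>3\gamma/8\big)\le2e^{-s\gamma^2/32}\le\tfrac18\qquad(x\in S).\tag{3}$$

Set
$$B=1+\ln|\Omega|,\qquad J=\lceil\log_2(16B)\rceil,\qquad \eta=\frac{\gamma}{2J},\qquad\Delta=\frac1{8J}.$$
By (F1), $J=O(L)$. Put $v=1+\operatorname{fat}(\eta/8)$. By (F3), $\ln v=O(L)$. Hence (F4) gives an integer $n=O(vL^4)$ such that, for every $p$ and $\theta$, some sequence of $n$ points of $S$ satisfies (1).

For $0\le j\le J$, put $\theta_j=3\gamma/8+j\eta$ and $\beta_j=1/8+j\Delta$. For a distribution $\nu$ on $\Omega$, define
$$e_j(\nu,x)=\nu\big(|g_\omega(x)-y(x)|>\theta_j\big),\qquad\Phi(\nu)=\operatorname{KL}(\nu\,\|\,\text{uniform}).$$
Let $\mathcal C_j$ be the set of $\nu$ with $e_j(\nu,x)\le\beta_j$ for all $x\in S$. These sets increase with $j$.

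**Bisection.** We construct compact convex sets $V_j$ of distributions, known to the decoder, and numbers $a_j,b_j$ with $b_j-a_j=2^{-j}B$, such that
$$\Phi\ge a_j\text{ on }V_j,\qquad\text{and some }\nu\in V_j\cap\mathcal C_j\text{ has }\Phi(\nu)\le b_j.\tag{4}$$
By (3), we can start with the whole simplex, $a_0=0$ and $b_0=B$. Given (4) for some $j<J$, put $u=(a_j+b_j)/2$ and $D=\{\nu\in V_j:\Phi(\nu)\le u\}$.

If $D$ meets $\mathcal C_{j+1}$, take $V_{j+1}=V_j$ and $(a_{j+1},b_{j+1})=(a_j,u)$. If $D$ is empty, take $V_{j+1}=V_j$ and $(a_{j+1},b_{j+1})=(u,b_j)$.

In the remaining case, $D$ is nonempty, compact and convex, and $\min_{\nu\in D}\max_{x\in S}e_{j+1}(\nu,x)>\beta_{j+1}$. The minimax theorem gives a distribution $p$ on $S$ with
$$\mathbb E_{x\sim p}\,e_{j+1}(\nu,x)>\beta_{j+1}\qquad\text{for all }\nu\in D.$$
Choose $x_1,\dots,x_n$ satisfying (1) for this $p$ and for $\theta=\theta_j$. Averaging (1) over $\omega\sim\nu$ shows that every $\nu\in D$ violates the linear constraint
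$$\frac1n\sum_{i=1}^ne_j(\nu,x_i)\le\beta_j.\tag{5}$$
Every member of $\mathcal C_j$ satisfies this constraint. Transmit the points $x_i$ and the values $y(x_i)$, and let $V_{j+1}$ be the part of $V_j$ satisfying (5). Then (4) holds at step $j+1$ with $(a_{j+1},b_{j+1})=(u,b_j)$.

**Decoding.** The decoder finds the unique minimizer $\nu^*$ of $\Phi$ on $V_J$. It defines $\hat f(x)$ as the smallest median of $g_\omega(x)$ under $\nu^*$.

Let $\nu\in V_J\cap\mathcal C_J$ be as in (4). The Pythagorean inequality for relative entropy on a convex set (Csiszár, 1975) gives
$$\operatorname{KL}(\nu\|\nu^*)\le\Phi(\nu)-\Phi(\nu^*)\le\tfrac1{16}.$$
By Pinsker's inequality, the total variation distance between $\nu$ and $\nu^*$ is less than $1/4$. Hence $e_J(\nu^*,x)<\beta_J+1/4=1/2$ on $S$. It follows that $|\hat f-y|\le\theta_J=7\gamma/8$, and so $|\hat f-f|\le\gamma$ on $S$.

**Size.** We retain $T_0$ and at most $Jn$ further points. One bit per retained point identifies $T_0$, and one bit per step says whether a constraint was added. Each of the at most $Jn$ sequence entries needs $O(L)$ bits for its position and its value. The total size is $O(|T_0|+vL^6)$. Since $\eta/8\ge c\gamma/L$ and $L^6\le Cd^2L^2/\gamma$, the theorem follows. ∎

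### 3.2 The Tightness of Theorem 3

Every $\gamma$-scheme has size at least $0.4\operatorname{fat}(2\gamma)-1$, by Theorem 9 below. The first term is therefore necessary for each individual base class, up to logarithmic factors in the size and in the scale.

We do not know whether the factor $d^2$ in the second term is necessary. Rounding a $1/3$-scheme compresses $\mathcal H$ itself. By (F3), replacing $d^2$ by $d$ would thus prove the binary conjecture up to logarithms.

The following observation rules out one route to a superlinear lower bound for binary classes: exhibiting many samples that contradict each other pairwise.

**Proposition 6.** Consider a finite family of labeled samples, each realizable by $\mathcal H$, such that no concept is consistent with two of them. This family can be compressed with at most $d$ unlabeled points, no bits, and reconstruction in $\mathcal H$.

*Proof.* Every real function of $h_S$, for $h\in\mathcal H$, is a linear combination of the monomials $\prod_{x\in T}h(x)$ with $T\subseteq S$ and $|T|\le d$ (Smolensky, 1997). Apply this to the indicator that $h$ is consistent with a given sample. These indicators are nonzero and have disjoint supports, so they are linearly independent. Any $r$ of the samples therefore contain, between them, at least $r$ distinct sets of at most $d$ points. Hall's theorem assigns a different such subset to each sample. The decoder returns a concept consistent with the sample assigned to the subset it receives. ∎

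### 3.3 The Trade-off Between the Two Terms

The cost of the pool grows like $1/\gamma$, while the fat-shattering dimension can grow like $1/\gamma^2$. The pool matters less as the margin shrinks.

Even in the least favorable case, it costs only a polynomial factor. Theorem 9 shows that $\operatorname{fat}(\gamma)\ge1/(4\gamma)$ for every infinite $\mathcal H$ and $\gamma<1/2$. For all such classes, Theorem 3 gives
$$k(\gamma)\le C\,(L^6+d^2L^2)\operatorname{fat}(c\gamma/L).$$

## 4. More Results Using the Pool

### 4.1 A Bound Without Logarithms

Lemma 4 couples individual voters, which is stronger than approximating their average. This allows us to approximate the random voter at successive scales and to encode the increments separately.

**Theorem 7.** If $0<\gamma\le1/(2d)$, then $k(\gamma)\le C(d/\gamma^2+d^2L^2/\gamma)$. In particular,
$$k(\gamma)\le\frac{Cd}{\gamma^2}\qquad\text{whenever}\qquad\gamma\le\frac1{2d\ln^24d}.$$

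The proof is given in Appendix A.

### 4.2 A Risk Bound for Multi-class Votes

Consider base classifiers $h:\mathcal X\to[n]$, and the scores $f_j(x)=\mathbb P(h(x)=j)$ of a weighted vote. As in Leboeuf et al. (2021), the margin at $(x,y)$ is $f_y(x)-\max_{j\ne y}f_j(x)$. Let $e^\gamma(\mathbf f)$ be the number of training examples with margin less than $\gamma$.

Apply our schemes to the binary class of maps $(x,j)\mapsto\mathbf 1[h(x)=j]$, whose VC dimension is the graph dimension of the base class. Put $k=k(\gamma/3)$. Write
$$\overline{\operatorname{Bin}}(e,m,\delta)=\sup\{q:\mathbb P(\operatorname{Binomial}(m,q)\le e)\ge\delta\}.$$
We make the usual measurability assumptions on the decoder.

**Corollary 8.** Let $\gamma,\delta\in(0,1)$ and $m>k$. With probability at least $1-\delta$ over $m$ i.i.d. examples, every vote $\mathbf f$ compresses to a classifier whose true risk is at most
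$$\overline{\operatorname{Bin}}\left(e^\gamma(\mathbf f),\ m-k,\ \frac{\delta}{2^{k+1}(mn+1)^k}\right).$$

*Proof.* Compress $(x,j)\mapsto f_j(x)$ on $\{x_1,\dots,x_m\}\times[n]$, and predict a label with the largest decoded score. This prediction is correct on every example of margin at least $\gamma$.

There are at most $2^{k+1}(mn+1)^k$ choices of retained positions and bits. For each fixed choice, the classifier is determined by a fixed set of $k$ examples and is independent of the others. Apply the binomial test bound (Langford, 2005, Theorem 3.3) to the other $m-k$ examples. A union bound and the monotonicity of $\overline{\operatorname{Bin}}$ in its first argument complete the proof. ∎

### 4.3 Lower Bounds

**Theorem 9.**

(i) For every $\mathcal H$ and $\gamma>0$, we have $k(\gamma)\ge0.4\operatorname{fat}(2\gamma)-1$.

(ii) If $\mathcal H$ is infinite, then $\operatorname{fat}(\gamma)\ge\lfloor1/(2\gamma)\rfloor$.

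(iii) If $d\ge C$ and $2^{-d/5}\le\gamma\le c$, then some class of VC dimension at most $d$ has $\operatorname{fat}(2\gamma)\ge cd/\gamma^2$.

The proof is given in Appendix B. Parts (i) and (iii) show that Theorem 7 is optimal up to a universal constant for large $d$ and $2^{-d/5}\le\gamma\le1/(2d\ln^24d)$.

## 5. Comparison to Other Schemes

In the table, $\operatorname{fat}^*$ is the dual fat-shattering dimension. The notation $\widetilde O$ hides logarithmic factors, including those in the scale.

| Scheme | Predictors compressed | Size |
|---|---|---|
| Moran and Yehudayoff (2016) | single concepts | $2^{O(d)}$ |
| Cai et al. (2026) | single concepts | $\widetilde O(d^2)$ |
| Hanneke et al. (2019) | weighted votes | $\widetilde O(\operatorname{fat}\cdot\operatorname{fat}^*)$ |
| Theorem 3 | weighted votes | $\widetilde O(\operatorname{fat}+d^2/\gamma)$ |
| Theorem 7 | weighted votes, small $\gamma$ | $O(d/\gamma^2)$ |

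The difference can be exponential. For example, decision stumps on $\ell$ real features have $d=O(\log\ell)$, while $\operatorname{fat}^*\ge\ell$ at every scale below $1/2$. The product bound is then at least linear in $\ell$. Theorem 7 gives $O(\gamma^{-2}\log\ell)$ once $1/\gamma$ exceeds a polylogarithm of $\ell$.

The scheme of Hanneke et al. applies to arbitrary real-valued classes, whereas ours needs a VC base class. Our constants are not optimized, and we make no claim about numerical tightness on small samples.

## 6. Conclusion

Weighted votes over any VC class can be compressed without paying for a dual dimension. The size is nearly linear in their fat-shattering dimension, plus a term $\widetilde O(d^2/\gamma)$ for naming the voters. Over a wide range of small margins, the worst-case size is $\Theta(d/\gamma^2)$. It remains open whether the voters can be named with $\widetilde O(d/\gamma)$ points, which would settle the binary conjecture up to logarithms.

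## Appendix A. Proof of Theorem 7

We use two exponential-weights arguments. The first passes from a list of functions to a coarser list.

**Lemma 10.** Let $G$ be a finite list of $[0,1]$-valued functions. Suppose that random elements $g\in G$ and $h\in\mathcal H$ satisfy $\mathbb E|g(x)-h(x)|\le\epsilon$ on $S$. Then there is a multiset $M$ of at most $\epsilon^{-1}\ln|G|$ points of $S$, and a list $G'$ of $[0,1]$-valued functions determined by $G$ and $M$, such that:

- $\ln|G'|\le d+d\ln(1+|M|/d)$;
- some $g'\in G'$, determined by $h$, satisfies $\mathbb E|g'(x)-h(x)|\le4\epsilon$ on $S$.

*Proof.* Give each $w\in G$ the weight $\exp(-\sum_{x\in M}|w(x)-h(x)|)$. Let $Z$ be the total weight and $g'$ the weighted average. Since $g'$ depends only on $h_M$, fact (F1) bounds the length of the list $G'$ of all such averages.

Start with $M$ empty. While some $x\in S$ has $\mathbb E|g'(x)-h(x)|>4\epsilon$, add it to $M$. We have $e^{-u}\le1-u/2$ on $[0,1]$, so this multiplies $Z$ by at most $1-|g'(x)-h(x)|/2$. After $t$ additions,
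$$\mathbb E\ln Z\le\ln|G|-2\epsilon t.$$
Keeping only the term $w=g$ in $Z$ gives $\mathbb E\ln Z\ge-\epsilon t$. Hence $t\le\epsilon^{-1}\ln|G|$. ∎

The second argument encodes an average cheaply when that average is small.

**Lemma 11.** Let $W$ be a finite list of $[0,1]$-valued functions. For a distribution $\pi$ on $W$, write $\pi[x]=\mathbb E_{w\sim\pi}w(x)$. Suppose that $\pi[x]\le\sigma$ on $S$, and let $a>0$. Given $W$, $\sigma$ and $a$, some multiset of at most $8(\sigma+a)a^{-2}\ln|W|$ pairs in $S\times\{\pm1\}$ determines a distribution $\nu$ with $|\nu[x]-\pi[x]|\le a$ on $S$.

*Proof.* Put $\eta=a/(4(\sigma+a))$. To a multiset of pairs $(x_i,s_i)$, associate
$$\nu(w)\propto\exp\Big(\eta\sum_is_iw(x_i)\Big).$$
Start with the empty multiset, for which $\operatorname{KL}(\pi\|\nu)\le\ln|W|$. If $b=|\pi[x]-\nu[x]|>a$ for some $x\in S$, add $(x,s)$, where $s$ is the sign of $\pi[x]-\nu[x]$.

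Since $e^u\le1+u+u^2$ for $|u|\le1$, the change in $\operatorname{KL}(\pi\|\nu)$ is at most
$$-\eta b+\eta^2\nu[x]\le-\eta b+\eta^2(\sigma+b)\le-\tfrac34\eta b\le-\frac{a^2}{8(\sigma+a)}.$$
Relative entropy is nonnegative, so the process stops within the stated number of steps. ∎

*Proof of Theorem 7.* Let $f=\mathbb Eh$, and let $J$ be the least integer with $4^{-J}\le\gamma/2$. Lemma 4 gives a set $T_0$ of size $O(d^2L^2/\gamma)$ and a random $g_J\in G_J=R(T_0)$ with $\mathbb E|g_J-h|\le4^{-J}$ on $S$. Since $d\le1/\gamma$, fact (F1) gives $\ln|G_J|\le Ad(J+1)$ for a universal constant $A$.

Increase $A$ so that $1+\ln(1+4^jA(j+1))\le Aj$ for all $j\ge1$. Apply Lemma 10 for $j=J,\dots,1$. This produces multisets $M_j$ with $|M_j|\le4^jAd(j+1)$, lists $G_j$, and random $g_j\in G_j$ such that, for $0\le j\le J$,
$$\ln|G_j|\le Ad(j+1),\qquad\mathbb E|g_j-h|\le4^{-j}\ \text{ on }S.$$

Put $g_{-1}=0$. Then
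$$\mathbb Eg_J=\sum_{j=0}^J\Big(\mathbb E(g_j-g_{j-1})_+-\mathbb E(g_j-g_{j-1})_-\Big).$$
Each random function $(g_j-g_{j-1})_\pm$ belongs to a list known to the decoder, of logarithmic length at most $2Ad(j+1)$. Its mean is at most $5\cdot4^{-j}$ on $S$. Encode this mean by Lemma 11 with accuracy $a_j=\gamma/(8(j+1)^2)$. The total error is at most $4^{-J}+2\sum_ja_j\le\gamma$.

It remains to count. The two multisets from Lemma 11 at level $j$ have size at most
$$Cd\left(\frac{4^{-j}(j+1)^5}{\gamma^2}+\frac{(j+1)^3}{\gamma}\right).$$
Let $n_1,n_2,\dots$ list these size bounds and the bounds on $|M_j|$, rounded up. They are known to the decoder. Since $J=O(\ln(1/\gamma))$, they satisfy $\sum_i\sqrt{n_i}\le C\sqrt d/\gamma$. Thus $\sum_in_i\le Cd/\gamma^2$, and the number $\kappa$ of retained points is at most $|T_0|+Cd/\gamma^2$.

There are $\binom{2\kappa+n_i}{n_i}\le(e(1+2\kappa/n_i))^{n_i}$ multisets of at most $n_i$ signed retained points. Since $\ln(1+z)\le\sqrt z$, one of them can be specified with $O(n_i+\sqrt{\kappa n_i})$ bits. Another $\kappa$ bits identify $T_0$. The total size is
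$$O\left(\kappa+\frac d{\gamma^2}+\frac{\sqrt{\kappa d}}{\gamma}\right)=O\left(\frac d{\gamma^2}+\frac{d^2L^2}\gamma\right).$$
Finally, $\gamma dL^2\le C$ when $\gamma\le1/(2d\ln^24d)$. ∎

## Appendix B. Proof of Theorem 9

(i) Take $n$ points shattered at scale $2\gamma$. Any two of the $2^n$ witnessing functions differ by at least $4\gamma$ at one of these points, so they need different messages. The number of messages of size at most $k$ is at most
$$\sum_i\binom ni2^{k-i+1}=2^{k+1}(3/2)^n.$$
Hence $k\ge n\log_2(4/3)-1\ge0.4n-1$.

(ii) Every binary matrix with sufficiently many distinct rows contains a $2n\times2n$ submatrix that, after permuting rows and columns, is the identity, its complement, or the full triangular matrix (Ding et al., 1996). Apply this to the matrix of $\mathcal H$, and group consecutive rows of the submatrix into $n$ pairs. In all three cases there are points $z_1,\dots,z_n$ such that the $i$-th pair disagrees at $z_i$ and agrees at every other $z_j$. Averaging one member of each pair, in all possible ways, shatters these points at scale $1/(2n)$.

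(iii) We use the following consequence of Litvak et al. (2005). If $Cn\le N\le2^n$, there are $N$ vectors in $\{\pm1\}^n$ whose symmetric convex hull contains
$$c\big(B_\infty^n\cap\sqrt{\ln(N/n)}\,B_2^n\big).$$
Take $N=2^{d-1}$ and $n=\lfloor c_1d/\gamma^2\rfloor$, with $c_1$ a small constant. In the stated range of $\gamma$, we have $n\ge d$ and $\ln(N/n)\ge d/4$. The hull therefore contains the cube $c'\sqrt{d/n}\,B_\infty^n$, and hence $4\gamma B_\infty^n$.

Map the vectors and their negatives to $\{0,1\}^n$ by $v\mapsto(1+v)/2$. The resulting class has at most $2^d$ members, so its VC dimension is at most $d$. Its convex hull shatters all $n$ points at scale $2\gamma$. ∎

## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
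- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- G. Ding, B. Oporowski, J. Oxley and D. Vertigan. Unavoidable minors of large 3-connected binary matroids. *Journal of Combinatorial Theory B*, 1996.
- R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.
- S. Hanneke, A. Kontorovich and M. Sadigurschi. Sample compression for real-valued learners. *ALT*, 2019.
- S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026a.
- S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026b.
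- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- J. Langford. Tutorial on practical prediction theory for classification. *JMLR*, 2005.
- J.-S. Leboeuf, F. LeBlanc and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 2005.
- G. Lugosi. Pattern classification and learning theory. In *Principles of Nonparametric Learning*. Springer, 2002.
- S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Compressing and teaching for low VC-dimension. *FOCS*, 2015.
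- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.
- R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.
- G. Zhang, Z. Yang and X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
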